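\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bT}{\boldsymbol{\mathcal{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{{\Large Polynomial-Time Recovery of Low-Rank Tensors from Linearly Many Measurements under Every Log-Concave Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

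\begin{document}
\maketitle

\begin{abstract}
We study efficient recovery of a symmetric tensor of fixed order $\ell$ and fixed rank from symmetric rank-one measurements. The measurement vectors follow an arbitrary, unknown log-concave distribution on $\R^d$, whose coordinates may be dependent. We give a polynomial-time algorithm that needs only $O(d)$ measurements, which is the optimal order, together with polynomially many unlabeled vectors. A single draw of the design works for all tensors and all target accuracies. No conditioning assumption is needed, the estimate is stable under noise, and a constant fraction of the measurements may be corrupted. For product and unconditional designs, the unlabeled vectors can be dropped. In general they cannot: we construct log-concave designs for which statistical query algorithms and low-degree tests need $d^{\Omega(\ell)}$ samples in total. In this model, unlabeled data are therefore unnecessary for identifiability but close the computational gap in the dimension. The algorithm combines a spectral method with random contractions of the cumulant tensors of the design. The lower bound uses Chebyshev polynomials. The results also cover two-layer polynomial networks with arbitrary weights and biases.

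\emph{Keywords:} Symmetric tensors, tensor recovery, log-concave distributions, cumulants, unlabeled data, statistical-computational gaps.
\end{abstract}

\tableofcontents

\section{Introduction}
A symmetric tensor of order $\ell$ on $\R^d$ has about $d^\ell$ entries, but if its rank is bounded it has only $O(d)$ degrees of freedom. We ask whether an efficient algorithm can recover such a tensor $\bT^*$ from $N=O(d)$ measurements
\begin{equation}\label{eq:model}
Y_i=\ip{\bT^*}{X_i^{\otimes\ell}}+e_i,\qquad i\in[N].
\end{equation}
Here $X_1,\dots,X_N$ are i.i.d.\ vectors with law $\mu$, called the \emph{design}, and the $e_i$ are errors.

K{\i}z{\i}lda\u{g}~\cite{Kiz25} studied the noiseless case when the coordinates of $X_i$ are i.i.d.\ and log-concave. He showed that $N>2\ell^2rd$ measurements almost surely determine every tensor of symmetric rank at most $r$, that is, every tensor $\sum_{j\le r}a_jw_j^{\otimes \ell}$. His estimator is rank minimization, which is intractable in general. He left open the sample complexity of efficient methods and the effect of noise. We settle the dependence on $d$ in both questions for fixed $r$ and $\ell$, and for the whole class of log-concave designs.

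\paragraph{Distributional Assumption} A law on $\R^d$ is \emph{log-concave} if it has a density whose logarithm is concave. This is our only assumption on $\mu$. It need not be centered, isotropic or a product measure, and the algorithm does not know it. For example, $\mu$ may be uniform on any convex body. This is the natural range of the identifiability argument in~\cite{Kiz25}, whose probabilistic input is the Carbery--Wright inequality.

\paragraph{Labeled and Unlabeled Samples} We call a pair $(X_i,Y_i)$ a \emph{labeled} sample. A draw from $\mu$ on which no measurement is taken is \emph{unlabeled}. Unlabeled samples are independent of $\bT^*$, and they are free to anyone who can simulate the design. We count the two kinds separately, because the answer depends on the distinction.

\paragraph{Low-Rank Polynomials} Let $\cP_r$ be the set of polynomials on $\R^d$ of degree at most $\ell$ that are functions of at most $r$ linear forms. If $\bT^*$ has symmetric rank at most $r$, or more generally multilinear rank at most $r$, then $x\mapsto\ip{\bT^*}{x^{\otimes\ell}}$ lies in $\cP_r$. We work with all of $\cP_r$, which is invariant under invertible affine changes of variables.

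\subsection{Connections to Two-Layer Polynomial Networks}
The class $\cP_r$ contains every network
\begin{equation}\label{eq:network}
f(x)=\sum_{j\le r}a_j\,\varphi_j\bigl(\ip{w_j}{x}+b_j\bigr)
\end{equation}
whose activations $\varphi_j$ are polynomials of degree at most $\ell$. The activations may be unknown. The weights may be arbitrarily large or nearly collinear, and the neurons may almost cancel. As in~\cite{Kiz25}, the goal is to recover the function computed by the network, since its weights need not be identifiable.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The orthogonal projection onto a subspace $V$ is $P_V$. The contraction of a symmetric tensor $G$ with a vector $u$ in one index is $G(u)$. For a polynomial $g(x)=\sum_{j=0}^\ell\ip{G_j}{x^{\otimes j}}$ with symmetric $G_j$, put
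\[
\|g\|_F^2=\sum_{j=0}^{\ell}\|G_j\|_F^2\qquad\text{and}\qquad g_V=g\circ P_V .
\]
The map $g\mapsto g_V$ is an orthogonal projection for this norm. Throughout, $d\ge2$, and constants never depend on $d$ or $\mu$. Running times count real arithmetic operations, with eigendecomposition and Gaussian sampling treated as exact polynomial-time primitives.

\section{Main Results}
We say that the labels are \emph{$(\alpha,\sigma)$-close} to a function $f$ if $|Y_i-f(X_i)|\le\sigma$ for all but at most $\alpha N$ indices. The errors are otherwise arbitrary, and may be chosen after seeing the design.

\begin{theorem}\label{thm:main}
Fix $r,\ell\ge1$ and $\delta\in(0,1)$. There are constants $C,\alpha>0$ and an algorithm with the following property. Let $\mu$ be any log-concave law on $\R^d$, let $N\ge Cd$, and give the algorithm $d^C$ independent unlabeled samples.

With probability at least $1-\delta$, the following holds simultaneously for all $f\in\cP_r$, all $\sigma\ge0$, all labels that are $(\alpha,\sigma)$-close to $f$, and all $\epsilon\in(0,1/2)$. Given $(X_i,Y_i)_{i\le N}$ and $\epsilon$, the algorithm runs in time $Nd^C\log(1/\epsilon)$ and returns $\widehat f\in\cP_r$ with
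\[
\|\widehat f-f\|_\mu\le C\sigma+\epsilon\|f\|_\mu .
\]
In the model~\eqref{eq:model}, where $f(x)=\ip{\bT^*}{x^{\otimes\ell}}$, the order-$\ell$ coefficient tensor $\widehat{\bT}$ of $\widehat f$ satisfies
\[
\bigl\|(\Sigma^{1/2})^{\otimes\ell}(\widehat{\bT}-\bT^*)\bigr\|_F\le C\|\widehat f-f\|_\mu,
\]
where $\Sigma$ is the covariance matrix of $\mu$.
\end{theorem}

The proof is outlined in Section~\ref{sec:road}. The number of measurements has the optimal order in $d$: if $N<d$, some $w\ne0$ is orthogonal to every $X_i$, and $w^{\otimes\ell}$ cannot be distinguished from $0$. The noise term also has the optimal order, since $f$ and $f+\sigma$ can produce the same labels. The algorithm is not told $\sigma$.

The sample size does not depend on $\epsilon$. When $\sigma=0$, the same $Cd$ measurements give every $f\in\cP_r$ to arbitrary precision, even if $\alpha N$ of them are corrupted. This is an efficient counterpart of the strong recovery guarantee in~\cite{Kiz25}. It applies to all networks~\eqref{eq:network}, with no bound on their norms or condition numbers.

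For two broad families of designs, no unlabeled data are needed. A law is \emph{unconditional} if it is invariant under changing the sign of any coordinate. The uniform law on an $\ell_p$ ball is an example.

\begin{theorem}\label{thm:product}
For log-concave designs that have independent coordinates or are unconditional, the conclusion of Theorem~\ref{thm:main} is achieved by an algorithm that uses no unlabeled samples.
\end{theorem}

This covers every design considered in the main theorem of~\cite{Kiz25}. The proof is in Section~\ref{sec:product}.

\subsection{Lower Bounds on the Total Number of Samples}
Theorem~\ref{thm:product} might suggest that unlabeled samples are an artifact of our proof. The next result shows that two standard classes of algorithms cannot do without them, even when $r=1$ and the design is a rotated product measure.

A \emph{statistical query} algorithm with tolerance $\tau$ adaptively chooses functions $\psi(x,y)\in[-1,1]$ and receives $\E\psi(X,Y)$ up to an adversarial error $\tau$. This models access to about $\tau^{-2}$ samples. Queries may ignore $y$, so unlabeled samples are included in this count. A statistic has \emph{samplewise degree} at most $D$ if it is a sum of functions of at most $D$ samples each. Every polynomial of degree at most $D$ in the data is of this form.

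\begin{theorem}\label{thm:lower}
Fix $\ell\ge6$ and $0<\lambda'<\lambda:=\max\{2,\ell/14000\}$. There is $c>0$ such that, for all large $d$, one can assign to each unit vector $v\in\R^d$ an isotropic log-concave law $\mu_v$ and a polynomial $f_v\in\cP_1$ with $\|f_v\|_{\mu_v}^2=1/2$ so that the following hold. Let $\PP_v$ be the law of $(X,f_v(X)+e)$, where $X\sim\mu_v$ and $e$ is independent and uniform on $[-d^{-c},d^{-c}]$.
\begin{itemize}
\item[(a)] Suppose a statistical query algorithm with tolerance $d^{-\lambda'/2}$ returns, for every $v$ and with probability at least $2/3$, a function $\widehat f$ with $\|\widehat f-f_v\|_{\mu_v}\le\frac12\|f_v\|_{\mu_v}$. Then it makes $\exp(\Omega(d^c))$ queries.
\item[(b)] There is a law $\QQ$, under which $X$ and $Y$ are independent, with the following property. Let $v$ be uniform on the sphere and $N\le d^{\lambda'}$. Then
\[
\bigl|\E_v\E_{\PP_v^{\otimes N}}F-\E_{\QQ^{\otimes N}}F\bigr|\le o(1)\cdot\bigl(\operatorname{Var}_{\QQ^{\otimes N}}F\bigr)^{1/2},
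\]
uniformly over statistics $F$ of samplewise degree at most $d^c$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:lower}, and Remark~\ref{rem:homog} transfers part (a) to homogeneous tensors of symmetric rank at most $\ell+1$. We have not optimized the constant $14000$. We include noise because lattice methods can evade such lower bounds on noiseless problems~\cite{ZSWB22}. On these same instances, Theorem~\ref{thm:main} achieves error $O(d^{-c})$ from $O(d)$ labels.

Fitting an unrestricted polynomial of degree $\ell$ takes $O(d^\ell)$ labeled samples. Taking Theorem~\ref{thm:lower} as evidence for hardness, the number of measurements needed over all log-concave designs is as follows.
\begin{center}
\begin{tabular}{l|c}
Setting & Measurements\\ \hline
Unlimited computation & $\Theta(d)$\\
Polynomial time, no unlabeled samples & $d^{\Theta(\ell)}$\\
Polynomial time, polynomially many unlabeled samples & $\Theta(d)$
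\end{tabular}
\end{center}

\subsection{Comparison with Prior Work}
For $\ell=2$, convex programs recover low-rank matrices from $O(rd)$ rank-one measurements with independent sub-Gaussian coordinates, under mild moment conditions; see, for example,~\cite{CZ15}. For $\ell=3$, Hao, Zhang and Cheng~\cite{HZC20} analyze gradient descent for tensors with sparse, incoherent components.

The closest algorithmic result is due to Chen and Meka~\cite{CM20}. They learn $\cP_r$ from noiseless Gaussian samples, under a quantitative non-degeneracy assumption, with sample size $O(d(\log d)^{O(\ell)}\log^2(1/\epsilon))$. Their running time is $\widetilde O(d^3)$, which is much smaller than ours. Our spectral step is a version of their filtered PCA, which was developed further in~\cite{CKM21}. Later work gives general theories of Gaussian multi-index models that include polynomial links~\cite{DLB25,DIKR25}. These analyses use the independence of orthogonal Gaussian projections. Under log-concave designs the underlying signal itself can vanish: in Theorem~\ref{thm:lower}, the conditional mean and covariance of $X$ given $Y$ are exactly $0$ and $\Id$.

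Diakonikolas, Kane and Ma~\cite{DKM26} give robust algorithms for multi-index classification under arbitrary log-concave laws. They also combine moment tensors with isoperimetry. Their labeled sample size is a polynomial in $d$ whose degree depends on the concept class. We know of no earlier polynomial-time method that recovers $\cP_r$ under all log-concave designs from a number of labels whose exponent in $d$ is independent of $\ell$.

The lower bound follows the hidden-direction construction of Diakonikolas, Kane and Stewart~\cite{DKS17}, with moments matched conditionally on the label as in~\cite{DPLB24}. The passage from moment matching to the two computational models is standard~\cite{FGRVX17,BBHLS21}. The new part is to match $\Omega(\ell)$ moments exactly with a polynomial link and a log-concave design.

\subsection{Limitations and Future Directions}
Our results are sharp in $d$ for fixed $r$ and $\ell$. They do not give the linear dependence on $r$ that is possible with unlimited computation. As in~\cite{CM20}, some constants come from a compactness argument and are not explicit; they are built into the algorithm. The exponents of the running time and of the unlabeled sample size also depend on $r$ and $\ell$. Theorem~\ref{thm:lower} indicates that some dependence on $\ell$ is unavoidable. The correct dependence on $r$, and the full tradeoff between labeled and unlabeled samples, remain open.

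\section{The Road to Theorem~\ref{thm:main}}\label{sec:road}
The algorithm keeps an estimate $h\in\cP_r$ and repeatedly halves its error. For this it is enough to approximate the residual $g=f-h\in\cP_{2r}$ to a small constant relative accuracy. It is even enough to list polynomially many candidates, because the labeled samples can then select a good one.

Suppose we have a subspace $V$, and $g$ still depends substantially on some directions orthogonal to $V$. There are two cases.
\begin{itemize}
\item The missing directions are nearly Gaussian and nearly independent of $V$. A nonconstant polynomial is unbounded, so with constant probability the residual is large while $P_VX$ is small. This forces $X$ to be large in a missing direction, and a spectral method detects that direction from $O(d)$ labels.
\item Some missing direction appears in a large cumulant of the design. The spectral signal may then be absent. However, all such directions correlate with a polynomial-size family of subspaces, which can be computed from unlabeled samples.
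\end{itemize}
The algorithm tries both options at every step. A constant number of steps suffices, so the search tree has polynomial size. We now make this precise, writing $k=2r$ throughout Sections~\ref{sec:road}--\ref{sec:catalog}.

\subsection{Background on Log-Concave Laws}
A law is \emph{$\eta$-isotropic} if its mean has norm at most $\eta$ and its covariance satisfies $\|\Sigma-\Id\|\le\eta$. It is \emph{isotropic} if this holds with $\eta=0$. Orthogonal projections preserve log-concavity and $\eta$-isotropy. The $j$th cumulant tensor $\kappa_j$ of $X$ is the $j$th derivative at $0$ of $u\mapsto\log\E e^{\ip uX}$. We use four known facts.

\begin{itemize}
\item[(F1)] \emph{Compactness}~\cite{Bor74,LV07}. In each fixed dimension, the $\frac12$-isotropic log-concave laws have uniformly exponential tails and form a weakly compact set. In particular, all moments are bounded and continuous on this set.
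\item[(F2)] \emph{Carbery--Wright inequality}~\cite[Theorem~8]{CW01}. If $X\sim\mu$ is log-concave and $g\ne0$ has degree at most $\ell$, then $\PP[|g(X)|\le t\|g\|_\mu]\le C\ell t^{1/\ell}$ for all $t>0$, with $C$ universal.
\item[(F3)] \emph{Covariance estimation}~\cite{ALPT10}. If $Z_1,\dots,Z_N$ are i.i.d., isotropic and log-concave in $\R^d$, and $N\ge C(\zeta,\delta)d$, then $\|\frac1N\sum_iZ_iZ_i^\top-\Id\|\le\zeta$ with probability at least $1-\delta$. By Chebyshev's inequality we may also require $|\frac1N\sum_iZ_i|\le\zeta$.
\item[(F4)] \emph{Poincar\'e inequality and cumulant bound}~\cite[Theorem~1.1 and the cumulant estimate in Section~1]{BKL26}. There is a universal $C_0\ge1$ such that every log-concave $X$ with covariance $\Sigma$ satisfies $\operatorname{Var}F(X)\le C_0\|\Sigma\|\,\E|\nabla F(X)|^2$ for locally Lipschitz, square-integrable $F$. If $X$ is isotropic, then
\[
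\|\kappa_j(u)\|_F\le C_0^{\,j-1}(j-1)!\,|u|\qquad(j\ge2,\ u\in\R^d).
\]
\end{itemize}
Fact (F4) comes from the recent proof of the Kannan--Lov\'asz--Simonovits conjecture presented by Bizeul, Klartag and Lehec; see also~\cite{BK26}.

\begin{lemma}\label{lem:norms}
There is $A=A(r,\ell)\ge1$ such that, for every $\frac12$-isotropic log-concave $\mu$ and every $g\in\cP_{2k}$,
\[
A^{-1}\|g\|_F\le\|g\|_\mu\le A\|g\|_F
\qquad\text{and}\qquad
\mu\bigl\{A^{-1}\|g\|_F\le|g|\le A\|g\|_F\bigr\}\ge\tfrac34 .
\]
\end{lemma}
\begin{proof}
By projecting and rescaling, assume that the dimension is at most $2k$ and that $\|g\|_F=1$. By (F1), $(\mu,g)\mapsto\|g\|_\mu$ is a continuous function on a compact set. It is positive because $\mu$ has a density. This proves the first claim. The second follows, after enlarging $A$, from (F2) and Markov's inequality.
\end{proof}

Let $\mu_N$ be the empirical law of $X_1,\dots,X_N$. The next definition contains everything we need from the labeled design points.

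\begin{definition}\label{def:regular}
The sample is \emph{$(n,\zeta)$-regular} if the following hold.
\begin{itemize}
\item[(i)] $|\mu_N(S)-\mu(S)|\le\zeta$ whenever $S$ is an intersection of two sets of the form $\{q>0\}$ or $\{q\ge0\}$, where each $q$ is a polynomial of degree at most $2\ell$ in at most $n$ linear forms.
\item[(ii)] $\|\E_{\mu_N}XX^\top-\E_\mu XX^\top\|\le\zeta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
If $\mu$ is $\frac12$-isotropic and log-concave, and $N\ge C(n,\ell,\zeta,\delta)d$, then the sample is $(n,\zeta)$-regular with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Membership in a set from (i) is decided by two polynomial inequalities of bounded degree in $O(d)$ real parameters. These sets therefore have VC dimension $O(d)$~\cite[Theorem~2.2]{GJ95}. The expected supremum of the deviations in (i) is then $O(\sqrt{d/N})$~\cite[Theorem~8.3.23]{Ver18}, and Markov's inequality gives (i). For (ii), write $X=\E X+\Sigma^{1/2}Z$ and apply (F3).
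\end{proof}

\subsection{Rank Truncation}
For $g=\sum_j\ip{G_j}{x^{\otimes j}}$, define the positive semidefinite matrix $S_g$ by $u^\top S_gu=\sum_{j\ge1}\|G_j(u)\|_F^2$. Then $\tr S_g\le\|g\|_F^2$, and $S_g=P_US_gP_U$ whenever $g=g_U$.

On tensors of order $j$, the projection $\Id-P_V^{\otimes j}$ dominates the projection that applies $P_{V^\perp}$ to the first index. It is dominated by the sum of the $j$ projections that apply $P_{V^\perp}$ to one index each. Since the $G_j$ are symmetric,
\begin{equation}\label{eq:flatten}
\tr(P_{V^\perp}S_g)\le\|g-g_V\|_F^2\le\ell\,\tr(P_{V^\perp}S_g).
\end{equation}

Let $\Pi_rg=g_V$, where $V$ is spanned by the top $\min\{r,d\}$ eigenvectors of $S_g$. This is the usual truncated higher-order singular value decomposition~\cite{DDV00}. If $f=f_U$ with $\dim U\le r$, then~\eqref{eq:flatten} gives
\[
\|g-\Pi_rg\|_F^2\le\ell\,\tr(P_{U^\perp}S_g)\le\ell\|g-g_U\|_F^2\le\ell\|g-f\|_F^2 .
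\]
Consequently,
\begin{equation}\label{eq:round}
\|f-\Pi_rg\|_F\le2\ell\,\|f-g\|_F\qquad\text{for all }f\in\cP_r .
\end{equation}

\subsection{The Two Main Propositions}
\begin{definition}
A unit vector $w$ is \emph{$(m,\eta)$-exceptional} for $\mu$ if
\[
|\ip{\kappa_j}{w\otimes a_2\otimes\dots\otimes a_j}|>\eta
\]
for some $3\le j\le m$ and some unit vectors $a_2,\dots,a_j$. An \emph{$(n,\gamma)$-catalog} for these vectors is a finite family $\cL$ of subspaces of dimension at most $n$ such that every $(m,\eta)$-exceptional $w$ satisfies $|P_Hw|\ge\gamma$ for some $H\in\cL$.
\end{definition}

The first proposition is deterministic. It says that a catalog is the only information about the design that a regular sample lacks.

\begin{proposition}\label{prop:list}
For every $\theta\in(0,1)$ there are $\eta,\zeta\in(0,\frac1{10}]$ and integers $m\ge3$ and $n_0\ge2k$, depending only on $r,\ell,\theta$, with the following property. Suppose that $\mu$ is $\eta$-isotropic and log-concave, that the sample is $(n_0,\zeta)$-regular, and that $\cL$ is an $(n_1,\gamma)$-catalog for the $(m,\eta)$-exceptional vectors.

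Given $\cL$, the sample and any labels $R_1,\dots,R_N$, one can compute a list of polynomials in time $N(d+|\cL|)^{C}$, where $C=C(r,\ell,\theta,n_1,\gamma)$. If these labels are $(\zeta,1)$-close to some $g\in\cP_k$ with $\|g\|_F\le1$, then the list contains a polynomial $q$ of degree at most $\ell$ with $\|g-q\|_F\le\theta$.
\end{proposition}

The second proposition supplies the catalog.

\begin{proposition}\label{prop:catalog}
Fix $m\ge3$ and $\eta,\delta\in(0,1)$. There are constants $n_1,\gamma,C>0$ and an algorithm with the following property. Given $d^C$ samples from a $\frac12$-isotropic log-concave law on $\R^d$, it runs in time $d^{O(1)}$. With probability at least $1-\delta$, it returns an $(n_1,\gamma)$-catalog of size at most $d^C$ for the $(m,\eta)$-exceptional vectors.
\end{proposition}

These are proved in Sections~\ref{sec:list} and~\ref{sec:catalog}. We first deduce the main theorem.

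\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=1/(16\ell A^2)$. Take $\eta,\zeta,m,n_0$ from Proposition~\ref{prop:list}, and set $\alpha=\zeta$.

\emph{Preprocessing.} Compute the empirical mean $\widehat x$ and covariance $\widehat\Sigma$ of $O(d)$ unlabeled samples. Apply $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat x)$ to all other samples. By (F3), the transformed law is $\eta$-isotropic with probability at least $1-\delta/3$. This change of variables preserves $\cP_r$ and all $L^2$ errors, so we keep the same notation.

Use the remaining unlabeled samples to compute a catalog. By Lemma~\ref{lem:regular} and Proposition~\ref{prop:catalog}, the hypotheses of Proposition~\ref{prop:list} hold with total probability at least $1-\delta$. This event does not involve $f$ or the labels, and the rest of the proof is deterministic.

\emph{Comparing candidates.} For $h\in\cP_r$, let $\med(h)$ be the median of the numbers $|Y_i-h(X_i)|$. Apply Lemma~\ref{lem:norms} to $f-h$, and use regularity. A fraction at least $\frac34-2\zeta>\frac12$ of the indices lie in the event of that lemma and have label error at most $\sigma$. Hence
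\begin{equation}\label{eq:median}
A^{-1}\|f-h\|_F-\sigma\le\med(h)\le A\|f-h\|_F+\sigma\qquad\text{for all }h\in\cP_r .
\end{equation}

\emph{The iteration.} Start from $h_0=0$, and write $s_t=\med(h_t)$. If $s_t=0$, put $h_{t+1}=h_t$. Otherwise apply Proposition~\ref{prop:list} to the labels
\[
R_i=\frac{Y_i-h_t(X_i)}{2As_t}.
\]
Let $h_{t+1}$ minimize $\med(\cdot)$ among $h_t$ and the polynomials $\Pi_r(h_t+2As_tq)$, where $q$ runs over the list.

We claim that $s_{t+1}\le\max\{s_t/2,4\sigma\}$. This is clear if $s_t\le4\sigma$, so assume $s_t>4\sigma$ and put $g=(f-h_t)/(2As_t)\in\cP_k$. By~\eqref{eq:median}, $\|g\|_F\le1$. The labels $R_i$ are $(\zeta,1)$-close to $g$. Thus some $q$ in the list has $\|g-q\|_F\le\theta$, and~\eqref{eq:round} and~\eqref{eq:median} give
\[
s_{t+1}\le A\cdot2\ell\cdot2As_t\theta+\sigma=\frac{s_t}4+\sigma\le\frac{s_t}2 .
\]

Since $s_0\le A\|f\|_F+\sigma$, the claim yields $s_t\le2^{-t}A\|f\|_F+4\sigma$. By~\eqref{eq:median} and Lemma~\ref{lem:norms},
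\[
\|f-h_t\|_\mu\le A^2(s_t+\sigma)\le2^{-t}A^4\|f\|_\mu+5A^2\sigma .
\]
Return $\widehat f=h_t$ for $t=\lceil\log_2(A^4/\epsilon)\rceil$. Each iteration takes time $Nd^{O(1)}$.

For the last assertion, return to the original variables and substitute $x=\E X+\Sigma^{1/2}z$. As a polynomial in $z$, the difference $\widehat f-f$ has order-$\ell$ coefficient tensor $(\Sigma^{1/2})^{\otimes\ell}(\widehat\bT-\bT^*)$. Lemma~\ref{lem:norms} bounds its norm by $A\|\widehat f-f\|_\mu$.
\end{proof}

\section{Proof of Proposition~\ref{prop:list}}\label{sec:list}
Set $b=3k+1$ and $t_*=(1+2b)^{\ell/2}$. For any subspace $E$ and any $g$ of degree at most $\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bounded}
\|g\|_F\le1\ \text{ and }\ |P_Ex|^2\le2b\quad\Longrightarrow\quad|g_E(x)|\le\Bigl(\sum_{j=0}^{\ell}(2b)^j\Bigr)^{1/2}\le t_* .
\end{equation}
A residual well above $t_*$ therefore certifies that $x$ is long in the relevant directions. For a design with bounded marginals, such residuals may never occur. We first show that they do occur when the relevant cumulants are small.

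\subsection{Probability Estimates}
\begin{lemma}\label{lem:tail}
There are $p,\eta\in(0,\frac1{10}]$ and $m\ge3$, depending only on $r,\ell,\theta$, such that the following holds. Let $(\xi,\omega)\in\R^a\times\R^{a'}$ be $\eta$-isotropic and log-concave, with $0\le a\le k$ and $1\le a'\le k$. Suppose that every joint cumulant of its coordinates that has order between $3$ and $m$ and involves a coordinate of $\omega$ is at most $\eta$ in absolute value. Let $h$ be a polynomial of degree at most $\ell$ with $\|h\|_F\le1$ and $\|h-h(\cdot,0)\|_F\ge\theta/4$. Then
\[
\PP\bigl[\,|h(\xi,\omega)|>t_*+4,\ |\xi|^2<b\,\bigr]\ge p .
\]
\end{lemma}
\begin{proof}
Otherwise, for every $n\ge10$ there is a counterexample $(\xi_n,\omega_n,h_n)$ with $p=\eta=1/n$ and $m=n$. Pass to a subsequence along which $a,a'$ are fixed and $h_n\to h$. By (F1), we may also assume that $(\xi_n,\omega_n)$ converges, in law and in all moments, to an isotropic log-concave vector $(\xi,\omega)$.

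In the limit, every cumulant of order at least three that involves $\omega$ vanishes. The cumulant generating function is analytic near the origin, so there
\[
\log\E e^{\ip u\xi+\ip v\omega}=\log\E e^{\ip u\xi}+\tfrac12|v|^2 .
\]
Hence $\omega$ is standard Gaussian and independent of $\xi$.

We have $\|h-h(\cdot,0)\|_F\ge\theta/4$. So for almost every $x$, the polynomial $h(x,\cdot)$ is nonconstant and therefore unbounded. Also $\PP[|\xi|^2<b]>0$, because $\E|\xi|^2\le k<b$. Thus the event in the lemma has positive probability in the limit.

The pairs $(h_n(\xi_n,\omega_n),\xi_n)$ converge in law to $(h(\xi,\omega),\xi)$, and the event is an open condition on this pair. By the portmanteau theorem, its probabilities along the subsequence have a positive lower limit. This contradicts the bound $1/n$.
\end{proof}

Fix $p,\eta,m$ from Lemma~\ref{lem:tail}. The remaining constants are
\begin{equation}\label{eq:constants}
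\zeta=\frac p{32b},\qquad n_0=\Bigl\lceil12C_0\Bigl(\frac{8k}p\Bigr)^2\Bigr\rceil,\qquad
\beta=\frac1{\sqrt\ell}\min\Bigl\{\frac\theta4,\frac{\sqrt\zeta}A\Bigr\}.
\end{equation}
From now on we assume the hypotheses of Proposition~\ref{prop:list}.

\subsection{The Spectral Step}
Selecting samples by their labels can change the second moments in irrelevant directions, since those need not be independent of the relevant ones. The next lemma shows that only boundedly many directions are inflated substantially, whichever samples are selected.

\begin{lemma}\label{lem:spectral}
Let $I\subset[N]$ be arbitrary, and let $M=\frac1N\sum_{i\in I}(X_iX_i^\top-3\,\Id)$. Let $H$ be spanned by eigenvectors for the $\min\{n_0,d\}$ largest eigenvalues of $M$. Then every unit vector $w$ satisfies
\[
w^\top Mw\le2|P_Hw|^2+\frac p{4k}.
\]
\end{lemma}
\begin{proof}
By regularity, $M\preceq\E_{\mu_N}XX^\top\preceq2\,\Id$. This settles the case $d\le n_0$, so assume $d>n_0$.

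Let $P$ be any orthogonal projection of rank $n_0$. Then $\E_\mu|PX|^2\le2n_0$, and (F4) gives $\operatorname{Var}_\mu|PX|^2\le12C_0n_0$. Hence $\E_\mu(|PX|^2-3n_0)_+\le\sqrt{12C_0n_0}$. Now use the identity
\[
(|Px|^2-3n_0)_+=|Px|^2-\int_0^{3n_0}\mathbf 1\{|Px|^2>u\}\,du .
\]
The two parts of Definition~\ref{def:regular} give
\[
\E_{\mu_N}(|PX|^2-3n_0)_+\le\sqrt{12C_0n_0}+4n_0\zeta .
\]
The left side is at least $\tr(PM)$. Taking $P=P_H$, the $n_0$th largest eigenvalue of $M$ is at most $\sqrt{12C_0/n_0}+4\zeta\le p/(4k)$. The lemma follows by decomposing $w$ along the invariant subspaces $H$ and $H^\perp$.
\end{proof}

For a subspace $V$, let $M_V$ and $H_V$ be the matrix and subspace of Lemma~\ref{lem:spectral} for the index set
\[
I_V=\bigl\{i\in[N]:\ |R_i|>t_*+2,\ |P_VX_i|^2<b\bigr\}.
\]
This is the filter of Chen and Meka~\cite{CM20}. Both $M_V$ and $H_V$ can be computed from the data.

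\subsection{One Step of Progress}
Let $g$ be as in Proposition~\ref{prop:list}, and fix $U$ with $g=g_U$ and $\dim U\le k$. We measure progress by
\[
\Phi(V)=\tr(P_VP_U)\in[0,k],\qquad\text{and put}\qquad\Delta=\beta^2\min\Bigl\{\gamma^2,\frac p{8k}\Bigr\}.
\]

\begin{lemma}\label{lem:progress}
If $\dim V\le k$ and $\|g-g_V\|_F>\theta/2$, then $\Phi(V+H)\ge\Phi(V)+\Delta$ for some $H\in\cL\cup\{H_V\}$.
\end{lemma}
\begin{proof}
Let $W$ be spanned by the left singular vectors of $P_{V^\perp}P_U$ whose singular values are at least $\beta$. Then $W\perp V$ and $\dim W\le k$. Put $E=V\oplus W\subset U+V$.

By construction, $\|P_{E^\perp}P_U\|\le\beta$. So~\eqref{eq:flatten} gives
\begin{equation}\label{eq:gE}
\|g-g_E\|_F^2\le\ell\,\tr(P_UP_{E^\perp}P_US_g)\le\ell\beta^2\le\min\{\theta^2/16,\ \zeta/A^2\}.
\end{equation}
In particular $\|g_E-g_V\|_F>\theta/4$, and $W\ne\{0\}$. We claim that
\begin{equation}\label{eq:claim}
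|P_Hw|^2\ge\Delta/\beta^2\quad\text{for some unit }w\in W\text{ and some }H\in\cL\cup\{H_V\}.
\end{equation}

If $W$ contains an $(m,\eta)$-exceptional vector, the catalog gives~\eqref{eq:claim}. Suppose it contains none. Apply Lemma~\ref{lem:tail} to $(P_VX,P_WX)$ and $g_E$, written in orthonormal coordinates. By regularity, a fraction at least $p-\zeta$ of the indices satisfy
\begin{equation}\label{eq:event}
|g_E(X_i)|>t_*+4\qquad\text{and}\qquad|P_VX_i|^2<b .
\end{equation}

Call $i$ \emph{good} if $|R_i-g(X_i)|\le1$ and $|g(X_i)-g_E(X_i)|\le1$. Since $g-g_E\in\cP_{2k}$, Lemma~\ref{lem:norms}, inequality~\eqref{eq:gE} and Markov's inequality give $\mu\{|g-g_E|>1\}\le\zeta$. By regularity and the assumption on the labels, at most $3\zeta N$ indices are not good.

Every good index satisfying~\eqref{eq:event} belongs to $I_V$. So $I_V$ contains at least $(p-4\zeta)N$ good indices. Conversely, every good $i\in I_V$ has $|g_E(X_i)|>t_*$. By~\eqref{eq:bounded} it has $|P_EX_i|^2>2b$, and hence $|P_WX_i|^2>b=3k+1$. In the sum
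\[
\tr(P_WM_V)=\frac1N\sum_{i\in I_V}\bigl(|P_WX_i|^2-3\dim W\bigr),
\]
each good index thus contributes at least $1$, and each other index at least $-3k$. Therefore
\[
\tr(P_WM_V)\ge p-4\zeta-9k\zeta\ge p/2 .
\]
Some unit $w\in W$ has $w^\top M_Vw\ge p/(2k)$. Lemma~\ref{lem:spectral} then gives $|P_{H_V}w|^2\ge p/(8k)$, which proves~\eqref{eq:claim}.

Take $w$ and $H$ from~\eqref{eq:claim}, and let $F=V+H$. By the definition of $W$, there is $u\in U$ with $w=P_{V^\perp}u$ and $|u|\le1/\beta$. The operator $P_F-P_V=P_FP_{V^\perp}$ is an orthogonal projection, and it maps $u$ to $P_Fw$. Hence
\[
\Phi(F)-\Phi(V)=\|(P_F-P_V)P_U\|_F^2\ge\frac{|P_Fw|^2}{|u|^2}\ge\beta^2|P_Hw|^2\ge\Delta .\qedhere
\]
\end{proof}

\subsection{Assembling the List}
\begin{proof}[Proof of Proposition~\ref{prop:list}]
We build a tree whose nodes are subspaces of dimension at most $k$, with root $\{0\}$. To form the children of a node $V$, go through all $H\in\cL\cup\{H_V\}$. For each one, take a $\Delta/(2k)$-net of the subspaces of $V+H$ that have dimension at most $k$, in the metric $\|P_{V'}-P_{V''}\|$. Since $\dim(V+H)\le k+\max\{n_0,n_1\}$, these nets have constant size. They can be fixed in advance and carried to $V+H$ by an orthonormal basis.

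Grow the tree to depth $\lfloor2k/\Delta\rfloor+1$. At every node $V$, output a $\theta/2$-net of
\[
\{q:\ \deg q\le\ell,\ q=q_V,\ \|q\|_F\le1\}.
\]
This net also has constant size. The tree has constant depth and branching $O(|\cL|+1)$, which gives the stated running time.

It remains to find a node with $\|g-g_V\|_F\le\theta/2$, since the net at that node contains the required $q$. Suppose there is none. For a node $V$, take $H$ from Lemma~\ref{lem:progress} and put $F=V+H$. The subspace $V^*=P_FU$ has dimension at most $k$. Also $P_{V^*}u=P_Fu$ for $u\in U$, so $\Phi(V^*)=\Phi(F)$. A child $V'$ within distance $\Delta/(2k)$ of $V^*$ therefore has
\[
\Phi(V')\ge\Phi(F)-\Delta/2\ge\Phi(V)+\Delta/2 .
\]
Following such children from the root leads to a leaf with $\Phi>k$, which is impossible.
\end{proof}

\section{Catalogs from Cumulants}\label{sec:catalog}
For $j\ge2$, the cumulant tensor of $X=\E X+\Sigma^{1/2}Z$ is obtained from that of $Z$ by applying $(\Sigma^{1/2})^{\otimes j}$. By (F4), there is $K=K(m)\ge2$ such that every $\frac12$-isotropic log-concave law satisfies
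\begin{equation}\label{eq:cumulant}
\|\kappa_j(u)\|_F\le(K-1)|u|\qquad(3\le j\le m,\ u\in\R^d).
\end{equation}

\subsection{General Designs: Proof of Proposition~\ref{prop:catalog}}
We contract the cumulant tensors with Gaussian tensors and keep the leading eigenvectors of the resulting matrices. Such contractions were used for tensor decomposition by Ma, Shi and Steurer~\cite{MSS16}. The Gaussian shift estimate below is the one in the standard proof of the dual Sudakov inequality~\cite[Section~3.3]{LT91}.

\begin{proof}[Proof of Proposition~\ref{prop:catalog}]
\emph{Estimating the cumulants.} By (F1) and H\"older's inequality, each monomial in $X$ of degree at most $m$ has bounded second moment. For any constant $c>0$, Chebyshev's inequality and a union bound show that $O(d^{2m})$ samples estimate the means of all these monomials to within $cd^{-m/2}$, with probability at least $1-\delta/2$. Each entry of $\kappa_j$ is a fixed polynomial in boundedly many such means. For $c$ small, the empirical cumulant tensors, which are symmetric, therefore satisfy
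\[
\|\widehat\kappa_j-\kappa_j\|_F\le\eta/2\qquad\text{and hence}\qquad\|\widehat\kappa_j(u)\|_F\le K|u|\qquad(3\le j\le m).
\]
We condition on this event.

\emph{Approximating all contractions.} Fix $j$. For a tensor $B$ of order $j-2$, let $M(B)$ be the symmetric matrix obtained by contracting the last $j-2$ indices of $\widehat\kappa_j$ with $B$. Then $\|M(B)\|\le K\|B\|_F$.

Let $\Gamma$ be a tensor of order $j-2$ with independent standard Gaussian entries. For a unit vector $u$ we have $u^\top\E[M(\Gamma)^2]u=\|\widehat\kappa_j(u)\|_F^2\le K^2$. The bound for matrix Gaussian series~\cite[Theorem~4.1.1]{Tro15} gives
\[
\E\|M(\Gamma)\|\le\sqrt{2\log(2d)}\;\|\E M(\Gamma)^2\|^{1/2}\le K\sqrt{2\log(2d)} .
\]
Put $\rho=\eta/32$ and $\Lambda=2K\sqrt{2\log(2d)}/\rho$. By Markov's inequality, the symmetric set $\mathcal C=\{B:\|M(B)\|\le\Lambda\rho\}$ contains $\Gamma$ with probability at least $1/2$. So for every $B$ with $\|B\|_F=1$,
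\[
\PP[\Gamma\in\Lambda B+\mathcal C]
=e^{-\Lambda^2/2}\,\E\bigl[\mathbf 1_{\mathcal C}(\Gamma)\cosh(\Lambda\ip B\Gamma)\bigr]
\ge\tfrac12(2d)^{-4K^2/\rho^2}.
\]
On this event, $\|M(\Gamma)/\Lambda-M(B)\|\le\rho$.

The unit tensors have a $\rho/K$-net of size $\exp(O(d^m))$, which we use only in the analysis. Draw $d^{O(1)}$ independent copies of $\Gamma$ for each $j$, and take a union bound over the net and over $j$. With probability at least $1-\delta/2$, every unit $B$ has a sampled matrix $M'=M(\Gamma)/\Lambda$ with
\begin{equation}\label{eq:cover}
\|M'-M(B)\|\le2\rho=\eta/16 .
\end{equation}

\emph{The catalog.} Let $n_1=\lceil(8K/\eta)^2\rceil$. For each sampled $M'$, put in $\cL$ the span $H$ of eigenvectors for its $\min\{n_1,d\}$ eigenvalues of largest absolute value.

Let $w$ be exceptional, with witnesses $j$ and $a_2,\dots,a_j$. Put $B=a_3\otimes\dots\otimes a_j$. Then
\[
|M(B)w|\ge\eta/2\qquad\text{and}\qquad\|M(B)\|_F\le\|\widehat\kappa_j(a_j)\|_F\le K .
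\]
All singular values of $M(B)$ after the first $n_1$ are thus at most $K/\sqrt{n_1}\le\eta/8$. Take $M'$ as in~\eqref{eq:cover}. Then $\|M'\|\le2K$, and its singular values after the first $n_1$ are at most $3\eta/16$. Hence
\[
\frac{7\eta}{16}\le|M'w|\le2K|P_Hw|+\frac{3\eta}{16}.
\]
This proves the proposition with $\gamma=\eta/(8K)$.
\end{proof}

\subsection{Product and Unconditional Designs: Proof of Theorem~\ref{thm:product}}\label{sec:product}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
The proof of Theorem~\ref{thm:main} uses unlabeled samples only to normalize the design and to build the catalog. Here the covariance is diagonal, so we can normalize each coordinate separately. Use the empirical means and variances of half of the labeled points for this, and run the algorithm on the other half. By (F3), the normalized law is $\eta$-isotropic with the required probability. The split only changes the constants $C$ and $\alpha$.

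We show that the coordinate axes form a catalog. An entry $(\kappa_j)_{i_1\dots i_j}$ vanishes unless $i_1\in\{i_2,\dots,i_j\}$. This follows from independence in the product case, and from changing the sign of coordinate $i_1$ in the unconditional case. Coordinatewise normalization preserves the property.

Let $w,a_2,\dots,a_j$ be unit vectors, with $3\le j\le m$. Apply inclusion--exclusion to the events $i_s=i_1$. By the symmetry of $\kappa_j$,
\[
\ip{\kappa_j}{w\otimes a_2\otimes\dots\otimes a_j}
=\sum_{\varnothing\ne S\subset\{2,\dots,j\}}(-1)^{|S|+1}\Bigl\langle\kappa_j,\ D_S\otimes\bigotimes_{s\in\{2,\dots,j\}\setminus S}a_s\Bigr\rangle .
\]
Here $D_S$ is the diagonal tensor of order $|S|+1$ whose $i$th diagonal entry is $w(i)\prod_{s\in S}a_s(i)$. Thus $\|D_S\|_F\le\|w\|_\infty$.

If $S$ omits some $s$, then~\eqref{eq:cumulant} with $u=a_s$ bounds the corresponding term by $K\|w\|_\infty$. If $S=\{2,\dots,j\}$, the term is at most $K\sum_i|w(i)a_2(i)a_3(i)|\le K\|w\|_\infty$ in absolute value, because every entry of $\kappa_j$ is bounded by $K$. So every $(m,\eta)$-exceptional vector has $\|w\|_\infty\ge\eta/(2^mK)$, as required.
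\end{proof}

\section{Computational Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Let $\mathsf T_\ell$ be the Chebyshev polynomial, so that $\mathsf T_\ell(\cos\vartheta)=\cos\ell\vartheta$. Let $G$ be a standard Gaussian variable with density $\phi$. Put $j=\max\{3,\lfloor\ell/7000\rfloor\}$, and note that $j+1\ge2\lambda$. We construct a log-concave variable that has the first $j$ Gaussian moments even after conditioning on a Chebyshev polynomial of it.

\subsection{The One-Dimensional Construction}
\begin{lemma}\label{lem:density}
There are $R>0$ and a log-concave probability density $\nu\le2\phi$, supported on $[-R,R]$, with the following properties. Its first $j$ moments equal those of $G$. On $[-R,R]$ it has the form $\nu(z)=\sqrt{R^2-z^2}\,Q(z)$, where $Q$ is a polynomial with $\deg Q+2+j<\ell$.
\end{lemma}
\begin{proof}
If $j=3$, take $R=2$ and the semicircle density $\nu(z)=\sqrt{4-z^2}/(2\pi)$. It is symmetric with variance one, and $\max\nu/\phi=e^{3/2}/\sqrt{2\pi}<2$.

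Now let $j\ge4$, so that $\ell\ge7000j$. Put $n=10j$ and $R=4\sqrt n$. We multiply a polynomial approximation of $\phi$ by a concave cutoff, and then correct the moments.

\emph{The cutoff.} For $|t|\le1$ let
\[
\chi(t)=c_n\int_{|t|}^1\frac{s^{2n-1}}{\sqrt{1-s^2}}\,ds=c_n\int_0^{\sqrt{1-t^2}}(1-u^2)^{n-1}\,du,
\]
where $c_n$ is chosen so that $\chi(0)=1$. Put $\chi(t)=0$ for $|t|>1$. On $[-1,1]$, the second formula shows that $\chi$ is $\sqrt{1-t^2}$ times a polynomial of degree $2n-2$. It is concave there, since $\chi'(t)=-c_nt^{2n-1}/\sqrt{1-t^2}$ is decreasing. Substituting $s=|t|u$ in the integral over $[0,|t|]$ gives $0\le1-\chi(t)\le t^{2n}$. This bound also holds for $|t|>1$.

\emph{The polynomial approximation.} Define $\rho$ by
\[
\sum_{i<300n}\frac{(-z^2/2)^i}{i!}=e^{-z^2/2}\bigl(1+\rho(z)\bigr).
\]
On the complex disc $|z|\le2R$ we have $|z^2/2|\le32n$. Therefore, on that disc,
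\[
|\rho(z)|\le e^{64n}\frac{(32n)^{300n}}{(300n)!}\le e^{64n}\Bigl(\frac{32e}{300}\Bigr)^{300n}\le4^{-n}.
\]
Put $\omega(z)=\chi(z/R)(1+\rho(z))$ for real $z$. Then $|1-\omega(z)|\le(z/R)^{2n}+4^{-n}$. Since $\E G^{4n}\le(4n)^{2n}$, it follows that $\|1-\omega\|_{L^2(\phi)}\le2\cdot4^{-n}$.

\emph{Correcting the moments.} Let $J$ be the orthogonal projection in $L^2(\phi)$ onto the polynomials of degree at most $j$. Such polynomials satisfy $\|q\|_{L^4(\phi)}\le3^{j/2}\|q\|_{L^2(\phi)}$, by Gaussian hypercontractivity. By H\"older's inequality, the operator $q\mapsto J(\omega q)$ on this space is within $2\cdot4^{-n}3^j\le\frac12$ of the identity. So there is $q$ of degree at most $j$ with
\[
J(\omega q)=J(1-\omega)\qquad\text{and}\qquad\|q\|_{L^2(\phi)}\le4^{1-n}.
\]
Define $\nu=\phi\,\omega\,(1+q)$. Since $J(\omega(1+q))=1$, the moments of $\nu$ of orders $0,\dots,j$ equal those of $G$. Moreover, $\nu$ has the required form, with $\deg Q+2+j\le602n+2j=6022j<\ell$.

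\emph{Positivity and log-concavity.} The orthonormal Hermite polynomials are $\mathsf h_i(z)=\E(z+\sqrt{-1}\,G)^i/\sqrt{i!}$. For $|z|\le2R$ and $i\le j$, they satisfy
\[
|\mathsf h_i(z)|^2\le\frac{(8\sqrt n+\sqrt i)^{2i}}{i!}\le\frac{(81n)^i}{i!}.
\]
Also $\sum_{i\le j}(81n)^i/i!\le(81en/j)^j\le47^{2j}$. By Cauchy--Schwarz, $|q(z)|\le4^{1-10j}47^j\le10^{-3}$ on the disc.

Thus $F=\log(1+\rho)+\log(1+q)$ is analytic and bounded by $1/100$ on the disc. Cauchy's estimate gives $|F''|\le1/(50R^2)<1$ on $[-R,R]$. Hence
\[
\nu(z)=(2\pi)^{-1/2}\,\chi(z/R)\,e^{-z^2/2+F(z)}\qquad(|z|\le R)
\]
is nonnegative and log-concave, and $\nu\le2\phi$.
\end{proof}

\begin{lemma}\label{lem:conditional}
Let $Z\sim\nu$ and $h(z)=\mathsf T_\ell(z/R)$. For every polynomial $P$ of degree at most $j$ and every bounded measurable $\psi$,
\[
\E\bigl[P(Z)\psi(h(Z))\bigr]=\E P(G)\cdot\frac1\pi\int_0^\pi\psi(\cos\ell\vartheta)\,d\vartheta .
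\]
In particular, $\E h(Z)=0$ and $\E h(Z)^2=1/2$.
\end{lemma}
\begin{proof}
The substitution $z=R\cos\vartheta$ turns the left side into
\[
\int_0^\pi R^2\sin^2\vartheta\;Q(R\cos\vartheta)\,P(R\cos\vartheta)\,\psi(\cos\ell\vartheta)\,d\vartheta .
\]
The factor in front of $\psi$ is a polynomial in $\cos\vartheta$ of degree less than $\ell$, so it equals $\sum_{i<\ell}c_i\cos i\vartheta$. The function $\psi(\cos\ell\vartheta)$ is even and has period $2\pi/\ell$. It is therefore orthogonal on $[0,\pi]$ to $\cos i\vartheta$ for $0<i<\ell$. Only the term $c_0$ remains, and taking $\psi=1$ shows that $\pi c_0=\E P(Z)=\E P(G)$.
\end{proof}

\subsection{Hiding the Direction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c>0$ with $c(\lambda+1)<\lambda-\lambda'$, and put $\sigma=d^{-c}$. Let $\mu_v$ be the product of $\nu$ in direction $v$ and the standard Gaussian law on $v^\perp$. It is isotropic and log-concave. Let $f_v(x)=h(\ip vx)$.

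Under $\PP_v$, the label $Y$ has mean zero and lies in $[-2,2]$. Its density $p_Y$ does not depend on $v$. Let $\QQ$ be the product of the standard Gaussian law on $\R^d$ and the law of $Y$. The likelihood ratio of $\PP_v$ to $\QQ$ is $L_v(x,y)=L(\ip vx,y)$, where
\[
L(z,y)=\frac{\nu(z)}{\phi(z)}\cdot\frac{\mathbf 1\{|y-h(z)|\le\sigma\}}{2\sigma\,p_Y(y)}\le\frac1{\sigma\,p_Y(y)} .
\]
Hence $\E_\QQ L_v^2=\E_{\PP_v}L_v\le4/\sigma$.

By Lemma~\ref{lem:conditional}, $\E[\mathsf h_i(Z)\mid Y]=0$ for $1\le i\le j$. So the Hermite expansion of $L$ has the form $L(z,y)=1+\sum_{i>j}b_i(y)\mathsf h_i(z)$. With inner products taken in $L^2(\QQ)$,
\begin{equation}\label{eq:correlation}
|\ip{L_v-1}{L_{v'}-1}|=\Bigl|\sum_{i>j}\E[b_i(Y)^2]\,\ip v{v'}^i\Bigr|\le4d^c\,|\ip v{v'}|^{2\lambda}.
\end{equation}

\emph{Part (a).} Two independent uniform unit vectors satisfy $\ip v{v'}^2>d^{c-1}$ with probability at most $2e^{-d^c/2}$. So there is a set $\mathcal V$ of $\exp(\Omega(d^c))$ unit vectors with $\ip v{v'}^2\le d^{c-1}$ for all distinct pairs.

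Put $\tau=d^{-\lambda'/2}$. For a query $\psi$, let $S$ be the set of $v\in\mathcal V$ with $\E_{\PP_v}\psi-\E_\QQ\psi>\tau$. By Cauchy--Schwarz, \eqref{eq:correlation} and the choice of $c$, for large $d$,
\[
\tau^2|S|^2\le\E_\QQ\Bigl(\sum_{v\in S}(L_v-1)\Bigr)^2\le4d^c\bigl(|S|+|S|^2d^{(c-1)\lambda}\bigr)\le4d^c|S|+\tfrac12\tau^2|S|^2 .
\]
Thus $|S|\le8d^{c+\lambda'}$. The same applies to $-\psi$. So $\E_\QQ\psi$ is a valid answer for all but $16d^{c+\lambda'}$ vectors in $\mathcal V$.

Let the oracle answer $\E_\QQ\psi$ whenever that answer is valid. Fix the algorithm's randomness, and consider the run in which every answer is $\E_\QQ\psi$. Suppose it makes at most $T$ queries and returns $\widehat f$. Let $\bar f$ be $\widehat f$ clipped to $[-1,1]$, and append the query $\psi_0(x,y)=y\bar f(x)/2$. Then $\E_\QQ\psi_0=0$.

Since $|f_v|\le1$ on the support of $\mu_v$, clipping does not increase the error. If $\widehat f$ meets the accuracy requirement for $v$, then
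\[
\E_{\PP_v}\psi_0=\tfrac12\E_{\mu_v}[f_v\bar f]\ge\tfrac14\|f_v\|_{\mu_v}^2=\tfrac18>\tau .
\]
So the algorithm can succeed for $v$ only if $\E_\QQ\psi$ is an invalid answer to one of these $T+1$ queries. This happens for at most $16(T+1)d^{c+\lambda'}$ vectors. Averaging over the randomness gives $16(T+1)d^{c+\lambda'}\ge\frac23|\mathcal V|$, which proves (a).

\emph{Part (b).} Let $D=\lfloor d^c\rfloor$. The likelihood ratio of the $N$ samples is
\[
\E_v\prod_{i\le N}L_v(X_i,Y_i)=\sum_{I\subset[N]}\E_v\prod_{i\in I}\bigl(L_v(X_i,Y_i)-1\bigr).
\]
The summands are orthogonal under $\QQ^{\otimes N}$. Those with $|I|>D$ are orthogonal to all statistics of samplewise degree at most $D$. By Cauchy--Schwarz, it suffices to show that the summands with $1\le|I|\le D$ have total squared norm $o(1)$.

For independent uniform $v,v'$ and real $s\ge1$, we have $\E|\ip v{v'}|^{2s}\le(2s/d)^s$. By~\eqref{eq:correlation}, the total squared norm is
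\[
\sum_{t=1}^D\binom Nt\E_{v,v'}\ip{L_v-1}{L_{v'}-1}^t\le\sum_{t=1}^D\Bigl(4Nd^c\,(2\lambda D/d)^\lambda\Bigr)^t .
\]
This is $o(1)$, because $\lambda'+c+(c-1)\lambda<0$.
\end{proof}

\begin{remark}\label{rem:homog}
Part (a) also holds in the homogeneous model~\eqref{eq:model}. Append to $X$ an independent coordinate $X_0$ that is uniform on $[1,1+2^{-d}]$. The design remains log-concave, although it is no longer isotropic. Replace $f_v$ by the form
\[
x_0^\ell\,\mathsf T_\ell\bigl(\ip vx/(Rx_0)\bigr).
\]
This is a form of degree $\ell$ in two linear variables. Its tensor has symmetric rank at most $\ell+1$, since the $\ell$th powers of $\ell+1$ pairwise non-proportional linear forms span all such forms. The noiseless label changes by $O(2^{-d})$, so the law of a noisy sample changes by $O(d^c2^{-d})$ in total variation. This is negligible compared with the tolerance.
\end{remark}

\end{document}
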